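# Level-by-level evaluation complexity of a recursive trust-region method for bound-constrained nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bound-constrained nonconvex problems described by a hierarchy of functions $f_0,\dots,f_r=f$, and bound the number of evaluations needed on each level separately. Suppose that $f_i-f_{i-1}$ has an $L_i$-Lipschitz gradient, with $L_0\ge\dots\ge L_r\ge\epsilon$, and that the Lipschitz constants of the Hessians of these differences sum to at most $M\ge\epsilon$, in suitably scaled norms. We describe a recursive infinity-norm trust-region method that finds an $\epsilon$-critical point with
$$O\big(\min[\,L_i\epsilon^{-2},\ L_i^{1/2}M^{1/4}\epsilon^{-7/4}\,]\big)$$
evaluations at level $i$, for all $i$ at once. The hidden factor is $r+1$ times the initial gap in $f$, the latter increased by a term that vanishes with $\epsilon$. The method uses only values and gradients and needs none of these constants. Its criticality measures are square-summable when the tolerance is driven to zero. For small tolerances and geometric hierarchies, apart from two borderline cases, suitable level weights make its total evaluation cost optimal among deterministic first-order methods.

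**Keywords:** Multilevel optimization, bound constraints, trust regions, evaluation complexity, gradient sliding.

## 1 Introduction

Multilevel optimization methods try to replace evaluations of an expensive objective by evaluations of cheaper approximations. Following Nash (2000) and Gratton, Sartenaer and Toint (2008), Gratton, Mouffe, Toint and Weber-Mendonça (2007) introduced the recursive trust-region method RMTR$_\infty$ for bound-constrained problems. Their main result (Theorem 4.17) is that the criticality measure $\chi$ tends to zero along the finest-level iterates. Its quantitative counterpart (Corollary 4.10) bounds the number of successful Taylor iterations needed to reach $\chi\le\epsilon$ by $O(\epsilon^{-2})$, with a constant that grows exponentially with the number of levels. This bound pools all levels, so it does not show that the finest one is used less than in a single-level method.

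Later nonconvex multilevel analyses mostly show that the single-level order of complexity is preserved. Examples are the high-order methods of Calandra, Gratton, Riccietti and Vasseur (2021), the bound-constrained AdaGrad method of Gratton, Kopaničáková and Toint (2025), and the Riemannian method of Porcelli, Riccietti and Sutti (2026).

Two other lines of work improve on the plain $O(\epsilon^{-2})$ estimate. First, for an unconstrained problem with one auxiliary function, the Lipschitz constant in this estimate can be replaced by the distance between the two Hessians (Chayti and Karimireddy, 2024). Second, for a single function with Lipschitz Hessian, $O(\epsilon^{-7/4})$ gradients suffice (Carmon, Duchi, Hinder and Sidford, 2017, up to a logarithm; Li and Lin, 2023), and Zhou (2026) proved this order optimal. With constraints, single-level rates depend on how criticality and smoothness are measured; see O'Neill and Wright (2021), Xie and Wright (2021), and the preprints arXiv:2612.12556 and arXiv:2612.32206.

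Our purpose is to obtain the better of these two improvements on every level simultaneously, in the presence of bounds. Under the assumptions of the abstract, level $i$ is charged for the gradient Lipschitz constant of $f_i-f_{i-1}$, however large the constants of the coarser levels are (Theorem 4.6). We also strengthen $\chi\to0$ to square-summability (Theorem 4.7). Finally, we deduce from Zhou's theorem that our level-wise bounds are essentially sharp, and that coarse-to-fine mesh refinement cannot attain them when $L_r$ is much smaller than $L_0$ (Proposition 4.8). These results concern a modified algorithm, not RMTR$_\infty$ itself, and they count evaluations rather than arithmetic operations.

Several ingredients are borrowed. The recursion on first-order coherent models comes from the multilevel papers above. Choosing the velocity of a path by online learning is due to Cutkosky, Mehta and Orabona (2023); see Patitucci, Jiang and Mokhtari (2025) for extrapolated gradients and Buzaglo and Kornowski (2026) for constraints. Feeding a prediction error into the next step follows Malitsky and Tam (2020). Evaluating the terms of a sum at different rates, each with its own proximal term, is the *sliding* technique of Lan and Ouyang (2021, 2022) for monotone and convex problems. What is new, to our knowledge, is accelerated sliding without convexity, and its combination with a trust-region recursion that finds the proper rate for each level by itself. The contribution is this separation between levels, not the case $r=0$.

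Section 2 states the problem and the algorithm, and Section 3 gives an example. The analysis is in Section 4, and Section 5 concludes.

## 2 The problem and algorithm

We consider
$$\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$
where bounds may be infinite. We are given $x_0\in\mathcal F$ with $f(x_0)-\inf_{\mathcal F}f\le D<\infty$. For $x\in\mathcal F$, define
$$\mathcal K(x)=\{z\mid x+z\in\mathcal F,\ \|z\|_\infty\le1\},\qquad \chi(x,g)=\max_{z\in\mathcal K(x)}\langle-g,z\rangle .$$
The criticality measure is $\chi(x)=\chi(x,\nabla f(x))$, as in Gratton et al. (2007). Note that $|\chi(x,g)-\chi(x,g')|\le\|g-g'\|_1$. We also use the mutually dual norms
$$|z|=n^{-1/2}\|z\|_2\le\|z\|_\infty,\qquad |g|_*=n^{1/2}\|g\|_2\ge\|g\|_1 .$$

The hierarchy consists of continuously differentiable functions $f_0,\dots,f_r=f$. We regard them all as functions on $\mathbb R^n$, composing coarse functions with the restriction operators where necessary. We put $f_{-1}=0$ and
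$$\phi_i=f_i-f_{i-1}\qquad(i=0,\dots,r).$$
An *evaluation at level $i$* returns the values and gradients of $f_i$ and $f_{i-1}$ at one point of $\mathcal F$.

The user chooses a tolerance $\epsilon>0$ and weights $\theta_i>0$ with $\sum_i\theta_i\le1$, for instance $\theta_i=1/(r+1)$. We set
$$\alpha=\frac\epsilon{34},\qquad \alpha_i=\Big(2-\sum_{j\le i}\theta_j\Big)\alpha,\qquad \epsilon_i=\Big(33+\sum_{j\le i}\theta_j\Big)\alpha .\tag{2.2}$$
Thus $\alpha\le\alpha_i\le2\alpha$ and $33\alpha\le\epsilon_i\le\epsilon$.

The method maintains radii $\Delta_0\le\dots\le\Delta_r$ and one further radius $\Delta_*$. They start at one and are shared by all recursive calls. Whenever $\Delta_j$ is halved, each $\Delta_k$ with $k<j$ is replaced by $\min[\Delta_k,\Delta_j]$. All radii are therefore powers of two and never increase.

At level $i$ the method works on a function $h=f_i+\langle v,\cdot\rangle$. From a point $x$ it can take two kinds of step. The first passes to the model $f_{i-1}+\langle v+\nabla\phi_i(x),\cdot\rangle$, whose gradient at $x$ equals that of $h$. The second, which we call a *sweep*, uses the levels $0,\dots,i$ together, each at its own rate.

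A sweep of radius $t\le1$ builds a piecewise constant velocity $d:(0,1]\to\mathcal K=\mathcal K(x)$ and the path
$$s(\tau)=\gamma\int_0^\tau d,\qquad\gamma=t/2 .$$
For $j\le i$, let $T_j$ be the least of $1,2,4,\dots$ with $T_j^2\ge t/\Delta_j$, and put
$$\hat L_j=\theta_j\alpha/\Delta_j,\qquad\mu_j=5\gamma\hat L_j/T_j .\tag{2.3}$$
Level $j$ divides $(0,1]$ into the intervals $I_a=(\tau_{a-1},\tau_a]$, where $\tau_a=a/T_j$. We write $[\,\cdot\,]_a$ for the mean over $I_a$ and suppress the index $j$ in the following quantities. Let $g(s)=\nabla\phi_j(x+s)$, $d_a=[d]_a$ and $d_0=0$. On $I_a$, level $j$ predicts the path by
$$\hat s(\tau)=s(\tau_{a-1})+\gamma(\tau-\tau_{a-1})d_{a-1}.$$
It predicts its gradient by the affine function $\hat g(\tau)$ with end values $g(s(\tau_{a-1}))$ and $g(\hat s(\tau_a))$. At the end of $I_a$ it measures the errors
$$e_a=g([s]_a)-g([\hat s]_a),\qquad q_a=g(s(\tau_a))-g(\hat s(\tau_a)),\tag{2.4}$$
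with $e_0=0$. Its contribution to the force that drives the velocity is
$$p_j(\tau)=\hat g(\tau)+e_{a-1}+\frac{\mu_j}n\big(d(\tau)-d_{a-1}\big)\qquad(\tau\in I_a).\tag{2.5}$$

**Algorithm 2.1: Sweep$(i,v,x,t)$**

Perform Steps 1 and 2 for each of the $T_0$ intervals $J$ of level 0, from left to right.

**Step 1: Velocity.** Give $d$ on $J$ the constant value $d_J\in\mathcal K$ for which
$$\int_J\Big\langle v+\sum_{j\le i}p_j(\tau),\,d_J-z\Big\rangle\,d\tau\le0\quad\text{for all }z\in\mathcal K.\tag{2.6}$$

**Step 2: Measurement.** For each level $j$ with an interval $I_a$ that ends where $J$ ends, compute (2.4). Stop, declaring the sweep *interrupted by level $j$*, unless
$$|e_a|_*\le\hat L_j\,\big|[s-\hat s]_a\big|\quad\text{and}\quad|q_a|_*\le\hat L_j\,|s(\tau_a)-\hat s(\tau_a)|.\tag{2.7}$$

**Step 3: Output.** With $\bar s=\int_0^1s$, return
$$\mathcal Y=\{x+\bar s,\ \ x+\tfrac12\bar s,\ \ x+s(1),\ \ x+2s(1)-\bar s\}.$$

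Step 1 is explicit. The partitions are nested, so the mean of $v+\sum_jp_j$ on $J$ has the form $w+n^{-1}(\sum_j\mu_j)d_J$, with $w$ already known. Hence $d_J$ is the projection of $-nw/\sum_j\mu_j$ on the box $\mathcal K$.

Since $\mathcal K$ is convex and contains $0$, all gradients are taken in $x+\gamma\mathcal K\subseteq\mathcal F$. At most $4T_j+1$ of them are at level $j$. Moreover,
$$\bar s=\gamma\int_0^1(1-\tau)\,d(\tau)\,d\tau\in\tfrac\gamma2\mathcal K,\qquad s(1)-\bar s=\gamma\int_0^1\tau\,d(\tau)\,d\tau\in\tfrac\gamma2\mathcal K,\tag{2.8}$$
so that $\mathcal Y\subseteq x+t\mathcal K$.

We can now state the multirate trust-region method. Its argument $b$ is the total step length granted by the level above. It uses one more shared variable $\sigma$, initially equal to one.

**Algorithm 2.2: MRTR$_\infty(i,v,x,b)$**

**Step 0: Initialization.** Let $h=f_i+\langle v,\cdot\rangle$.

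**Step 1: Smoothing (only if $i=r$).** Let $z$ attain the maximum in $\chi(x)$, and let $\rho=\min[1,\sigma\chi(x)]$. If $f(x+\rho z)\le f(x)-\frac12\rho\chi(x)$, replace $x$ by $x+\rho z$. Otherwise halve $\sigma$.

**Step 2: Choice of step.** Set $t=\max[\Delta_i,\Delta_*]$. Go to Step 3 if $\Delta_i\ge\Delta_*$, and to Step 4 otherwise.

**Step 3: Recursion.** If $i>0$, let $\mathcal Y$ consist of the point returned by MRTR$_\infty(i-1,v+\nabla\phi_i(x),x,t)$. If $i=0$, let $\mathcal Y=\{x,x+tz\}$, where $z$ attains the maximum in $\chi(x,\nabla h(x))$. Go to Step 5.

**Step 4: Sweep.** Run Sweep$(i,v,x,t)$. If it is interrupted by level $j$, halve $\Delta_j$ and go to Step 1. Otherwise let $\mathcal Y$ be its output.

**Step 5: Termination.** If some $y\in\mathcal Y$ satisfies $\chi(y,\nabla h(y))\le\epsilon_i$, return $y$.

**Step 6: Acceptance.** If some $y\in\mathcal Y$ satisfies $h(x)-h(y)\ge\alpha_it$, replace $x$ by $y$ and $b$ by $b-t$; then return $x$ if $b=0$, and go to Step 1 if not.

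**Step 7: Radius update.** Halve $\Delta_i$ if Step 3 was used, and $\Delta_*$ if Step 4 was used. Go to Step 1.

We add three comments.

1. Problem (2.1) is solved by the call MRTR$_\infty(r,0,x_0,\infty)$. This call can return only in Step 5, hence with $\chi(y)\le\epsilon$.
2. An *iteration* is one pass from Step 1, and $t$ is its *radius*. It is *terminal* if it returns in Step 5, *successful* if it accepts a point in Step 6, and *unsuccessful* otherwise. Every unsuccessful iteration halves a radius.
3. Unlike RMTR$_\infty$, the method keeps the original variables and bounds on every level. It spends $O((r+1)n)$ operations per evaluation on vector arithmetic. It is therefore intended for problems whose cost is dominated by evaluations.

## 3 A motivating example

Identify $x\in[-1,1]^n$ with a function that is constant on each of $n$ equal cells of a domain of unit volume. Then $|x|$ is its $L^2$ norm. Let $S$ be a bounded linear control-to-state map, and let $S_i$ be approximations with $\|S-S_i\|=O(4^{-i})$, as is typical of second-order discretizations. For a smooth nonconvex potential $W\ge0$, put
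$$f_i(x)=\tfrac12\|S_ix-y_d\|^2+\frac1n\sum_{k=1}^nW([x]_k).$$
For $i\ge1$, the function $\phi_i$ is quadratic. Its gradient is Lipschitz from $|\cdot|$ to $|\cdot|_*$ with constant $\|S_i^*S_i-S_{i-1}^*S_{i-1}\|=O(4^{-i})$. The constants of $\phi_0$, as defined in the next section, are at most $\|S_0\|^2+\max|W''|$ and $\max|W'''|$.

Take $\epsilon=4^{-r}$, the order of the discretization error, with $\theta_r=\frac12$ and $\theta_i=1/(2r)$ for $i<r$. Theorem 4.6 then gives $O(\epsilon^{-1})$ finest-level evaluations, with a constant independent of $n$ and $r$. The bound of Gratton et al. (2007) is at best $O(\epsilon^{-2})$.

This gain requires consecutive levels to have close Hessians. For a stiff energy such as the Dirichlet integral they do not, and we claim no gain from the hierarchy in that case.

## 4 Convergence theory

We assume that there are finite constants $L_i\ge0$ with
$$|\nabla\phi_i(y)-\nabla\phi_i(x)|_*\le L_i|y-x|\qquad(x,y\in\mathcal F).\tag{4.1}$$
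Thus $L_i$ is $n$ times a Euclidean Lipschitz constant. It plays the role of the product $n_r\kappa_{\rm H}$, which enters the bound of Gratton et al. (2007) through their constant $\kappa_3$. We do not assume bounded gradients.

If $\phi_i$ is twice continuously differentiable, let $M_i\in[0,\infty]$ satisfy
$$\|\nabla\phi_i(y)-\nabla\phi_i(x)-\nabla^2\phi_i(x)(y-x)\|_1\le\tfrac12M_i\|y-x\|_\infty^2\qquad(x,y\in\mathcal F).\tag{4.2}$$
Otherwise let $M_i=\infty$. Define
$$\lambda_i=\max\Big[\epsilon,\ \max_{j\ge i}L_j/\theta_j\Big],$$
and let $M$ be any finite number such that
$$M\ge\epsilon\quad\text{and}\quad\sum_{i\,:\,\lambda_i^2>M\epsilon}M_i\le M.\tag{4.3}$$
One may take $M=\max[\epsilon,\sum_iM_i]$ when this is finite. The choice $M=\lambda_0^2/\epsilon$ is always admissible, because the sum in (4.3) is then empty. Finally, put
$$\Psi(\lambda)=\min\big[\lambda\epsilon^{-2},\ \lambda^{1/2}M^{1/4}\epsilon^{-7/4}\big].\tag{4.4}$$

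We begin with the estimate that separates the levels. It shows that each level controls its own prediction error, however the velocity varies between its evaluations.

**Lemma 4.1** *Consider an uninterrupted sweep at level $i$ and a level $j\le i$ with $M_j<\infty$. Let $G_j(s)=\nabla\phi_j(x)+\nabla^2\phi_j(x)s$. Then, for all $z\in\mathcal K$,*
$$\int_0^1\langle G_j(s(\tau))-p_j(\tau),\,d(\tau)-z\rangle\,d\tau\le2\theta_j\alpha+M_jt^2.\tag{4.5}$$

**Proof.** We drop the index $j$ from $G_j$, $T_j$, $\hat L_j$ and $\mu_j$, and write
$$E=\nabla^2\phi_j(x),\qquad\Gamma=\gamma/T,\qquad\nu=\tfrac12M_j\gamma^2,\qquad\xi_a=\big[\,|d-d_{a-1}|^2\,\big]_a^{1/2}.$$
On $I_a$, the function $w=s-\hat s$ starts from zero and satisfies $w'=\gamma(d-d_{a-1})$. Hence $|w|\le\Gamma\xi_a$ on $I_a$, and $w(\tau_a)=\Gamma(d_a-d_{a-1})$. By Jensen's inequality and (2.7),
$$|d_a-d_{a-1}|\le\xi_a,\qquad|e_a|_*\le\Gamma\hat L\xi_a,\qquad|q_a|_*\le\Gamma\hat L\xi_a.\tag{4.6}$$
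Since $E$ is symmetric, $\langle Ew,w'\rangle$ is the derivative of $\frac12\langle Ew,w\rangle$. Splitting $d-z=(d-d_{a-1})+(d_{a-1}-z)$ therefore gives
$$\big[\langle Ew,d-z\rangle\big]_a=\tfrac12\langle Ew(\tau_a),d_a-d_{a-1}\rangle+\langle E[w]_a,d_{a-1}-z\rangle.\tag{4.7}$$

By (4.2), $\|g-G\|_1\le\nu$ on $\gamma\mathcal K$. As $G$ is affine, it follows that
$$\|\hat g-G(\hat s)\|_1\le\nu,\qquad\|q_a-Ew(\tau_a)\|_1\le2\nu,\qquad\|e_a-E[w]_a\|_1\le2\nu .$$
We have $G(s)-G(\hat s)=Ew$, and $\mathcal K$ has diameter at most 2 in the infinity norm. So (4.7) yields
$$\big[\langle G(s)-\hat g-e_{a-1},d-z\rangle\big]_a\le\tfrac12\langle q_a,d_a-d_{a-1}\rangle+\langle e_a,d_{a-1}-z\rangle-\langle e_{a-1},d_a-z\rangle+8\nu.\tag{4.8}$$
When we sum over $a=1,\dots,T$, the terms in $e$ on the right add up to
$$\sum_{a<T}\langle e_a,d_{a-1}-d_{a+1}\rangle+\langle e_T,d_{T-1}-z\rangle .$$
By (4.6), the sum of the right-hand sides of (4.8) is thus at most
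$$\Gamma\hat L\Big(\tfrac12\sum_a\xi_a^2+\sum_{a<T}\xi_a(\xi_a+\xi_{a+1})+2\xi_T\Big)+8\nu T\ \le\ \Gamma\hat L\Big(\tfrac52\sum_a\xi_a^2+1\Big)+8\nu T.\tag{4.9}$$
Here we used $\sum_{a<T}\xi_a\xi_{a+1}\le\sum_a\xi_a^2$ and $2\xi_T\le\xi_T^2+1$.

The last term of (2.5) contributes
$$-\frac\mu n\langle d-d_{a-1},d-z\rangle=\frac\mu2\big(|z-d_{a-1}|^2-|z-d|^2-|d-d_{a-1}|^2\big).$$
By Jensen's inequality, its mean over $I_a$ is at most $\frac\mu2(|z-d_{a-1}|^2-|z-d_a|^2-\xi_a^2)$. These means sum to at most $\frac\mu2(1-\sum_a\xi_a^2)$.

We add this bound to (4.9). Because $\mu=5\Gamma\hat L$, the terms in $\xi_a$ cancel. After division by $T$, the integral in (4.5) is at most
$$\frac{7\Gamma\hat L}{2T}+8\nu=\frac{7t\hat L}{4T^2}+M_jt^2 .$$
The result follows from $t\hat L/T^2\le\Delta_j\hat L=\theta_j\alpha$. □

We next show that a sufficiently short sweep produces either a decrease or a nearly critical point.

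**Lemma 4.2** *Suppose that an iteration at level $i$ performs an uninterrupted sweep and that $t^2\sum_{j\le i}M_j\le\alpha$. Then the iteration is terminal or successful.*

**Proof.** Let $m(s)=\langle\nabla h(x),s\rangle+\frac12\langle s,\nabla^2h(x)s\rangle$ and $\bar g=\nabla m(\bar s)$. Then $\nabla m=v+\sum_{j\le i}G_j$, and
$$\int_0^1\langle\nabla m(s),d\rangle=\frac{m(s(1))}\gamma,\qquad\int_0^1\nabla m(s)=\bar g .$$
Adding (2.6) over all $J$ and (4.5) over all $j\le i$, we obtain
$$\frac{m(s(1))}\gamma-\langle\bar g,z\rangle\le3\alpha\qquad\text{for all }z\in\mathcal K.\tag{4.10}$$
The choice $z=0$ gives $m(s(1))\le3\alpha\gamma$.

Assume that no point of $\mathcal Y$ passes the test of Step 6. For $x+s\in\mathcal Y$, (4.2) gives $|h(x+s)-h(x)-m(s)|\le\alpha t/6$. Hence
$$m(s)\ge-2\alpha t-\alpha t/6\ge-5\alpha\gamma\qquad(x+s\in\mathcal Y).\tag{4.11}$$
Using this for $s(1)$ in (4.10), we find that
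$$-\langle\bar g,z\rangle\le8\alpha\qquad\text{for all }z\in\mathcal K.\tag{4.12}$$

This inequality concerns directions that are feasible at $x$, and we must transfer it to $x+\bar s$. Since $m$ is quadratic and $m(0)=0$,
$$4m(s(1))-m(2s(1)-\bar s)=3m(\bar s)+2\langle\bar g,s(1)-\bar s\rangle,\qquad\langle\bar g,\bar s\rangle=3m(\bar s)-4m(\tfrac12\bar s).$$
We eliminate $m(\bar s)$ and use (2.8), (4.11) and (4.12):
$$\langle\bar g,\bar s\rangle=4m(s(1))-m(2s(1)-\bar s)-4m(\tfrac12\bar s)-2\langle\bar g,s(1)-\bar s\rangle\le(12+5+20+8)\alpha\gamma\le\tfrac{45}2\alpha .$$

Now let $z\in\mathcal K(x+\bar s)$. As $\|\bar s\|_\infty\le t/4\le\frac14$, we have $\frac45(\bar s+z)\in\mathcal K$. Therefore
$$-\langle\bar g,z\rangle=-\langle\bar g,\bar s+z\rangle+\langle\bar g,\bar s\rangle\le10\alpha+\tfrac{45}2\alpha .$$
Finally, $\|\nabla h(x+\bar s)-\bar g\|_1\le\alpha/32$ by (4.2). Thus $\chi(x+\bar s,\nabla h(x+\bar s))\le33\alpha\le\epsilon_i$, and the iteration is terminal. □

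We now turn to the recursion.

**Lemma 4.3** *Suppose that a call* MRTR$_\infty(i,v,x,b)$ *made in Step 3 returns $y$. Then the radii of its successful and terminal iterations sum to at most $b$. Moreover, $y\in\mathcal F$, $\|y-x\|_\infty\le b$, and*
$$\chi(y,\nabla h(y))\le\epsilon_i\qquad\text{or}\qquad h(x)-h(y)\ge\alpha_ib.\tag{4.13}$$

**Proof.** When the call is made, $b=\Delta_{i+1}\ge\max[\Delta_i,\Delta_*]$. The radii of its iterations are nonincreasing powers of two. So the remaining budget at the start of each iteration is a positive multiple of the radius of that iteration, which proves the first claim.

By induction on the level, every trial point is feasible and lies within distance $t$ of the current point. This gives $y\in\mathcal F$ and $\|y-x\|_\infty\le b$. A return in Step 5 gives the first alternative in (4.13). At a return in Step 6, the successful radii sum to $b$, which gives the second. □

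**Lemma 4.4** *At all times,*
$$\Delta_j\ge\delta_j:=\frac\epsilon{68\lambda_j}\quad(j=0,\dots,r),\qquad\Delta_*\ge\delta_*:=\frac1{68}\sqrt{\frac\epsilon M}.\tag{4.14}$$
*The total number of unsuccessful iterations, over all levels, is at most $(r+2)\log_2(68\lambda_0/\epsilon)$.*

**Proof.** We first show that $\Delta_j$ is halved in Step 4 or Step 7 only if $L_j\Delta_j>\theta_j\alpha$. Suppose that $L_j\Delta_j\le\theta_j\alpha$. Then $L_j\le\hat L_j$, so (2.7) holds by (4.1), and level $j$ cannot interrupt a sweep.

Consider next an iteration at level $j$ that uses Step 3, so that $t=\Delta_j$. Let $h^-=f_{j-1}+\langle v+\nabla\phi_j(x),\cdot\rangle$. Some $y\in\mathcal Y$ with $\|y-x\|_\infty\le t$ satisfies
$$\chi(y,\nabla h^-(y))\le\epsilon_{j-1}\qquad\text{or}\qquad h^-(x)-h^-(y)\ge\alpha_{j-1}t.$$
For $j>0$ this is Lemma 4.3. For $j=0$ it holds with $\epsilon_{-1}=33\alpha$ and $\alpha_{-1}=2\alpha$, because $h^-$ is linear with gradient $\nabla h(x)$.

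Since $h-h^-=\phi_j-\langle\nabla\phi_j(x),\cdot\rangle$, assumption (4.1) gives
$$\|\nabla h(y)-\nabla h^-(y)\|_1\le L_jt\le\theta_j\alpha,\qquad h(x)-h(y)\ge h^-(x)-h^-(y)-\tfrac12\theta_j\alpha t.$$
By (2.2), the iteration is terminal or successful, as claimed.

Consequently, $\Delta_j$ exceeds $\alpha/(2\lambda_j)=\delta_j$ after being halved. The only other way it can change is by being lowered to some $\Delta_i\ge\delta_i\ge\delta_j$ with $i>j$. As $\delta_j\le1$, the first bound follows.

Now suppose that $\Delta_*$ is halved after a sweep at level $i$. Before the halving $\Delta_*>\Delta_i$, so afterwards $\Delta_*\ge\Delta_i\ge\delta_i$. If $\lambda_i^2\le M\epsilon$, then $\delta_i\ge\delta_*$. If not, then $\lambda_j^2>M\epsilon$ for all $j\le i$, and (4.3) gives $\sum_{j\le i}M_j\le M$. Lemma 4.2 then implies $Mt^2>\alpha$, so the new radius exceeds $\frac12\sqrt{\alpha/M}\ge\delta_*$. As $\delta_*\le1$, the second bound follows.

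We have also shown that all $r+2$ radii remain at least $\delta_0$. Each unsuccessful iteration halves one of them, which gives the last claim. □

Evaluations at level $j$ occur only in iterations at level $j$ and in sweeps at higher levels. We call these the *$j$-iterations*.

**Lemma 4.5** *The algorithm terminates. For every $j$, the radii of all $j$-iterations sum to at most*
$$D/\alpha+1+(r+2)\log_2(68\lambda_0/\epsilon).\tag{4.15}$$

**Proof.** By Lemma 4.4, there are finitely many unsuccessful iterations, and all radii are at least $\delta_0$. Each successful iteration below level $r$ consumes at least $\delta_0$ of a finite budget. Each one at level $r$ reduces $f$ by at least $\alpha\delta_0$, and Step 1 never increases $f$. Termination follows by induction on the level.

Let $A_i$ and $B_i$ be the sums of the radii of the level-$i$ iterations that use Step 3 and Step 4, respectively. Let $U_i$ be the number of unsuccessful iterations at level $i$. All radii are at most one. At level $r$, the successful radii sum to at most $D/\alpha$, and there is one terminal iteration. Together with Lemma 4.3, this gives
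$$A_r+B_r\le D/\alpha+1+U_r,\qquad A_i+B_i\le A_{i+1}+U_i\quad(i<r).$$
Adding these inequalities for $i=j,\dots,r$ yields $A_j+\sum_{i\ge j}B_i\le D/\alpha+1+\sum_iU_i$. Lemma 4.4 completes the proof. □

We are now ready for the main result.

**Theorem 4.6** *Assume (4.1), and let $M$ satisfy (4.3). Then* MRTR$_\infty(r,0,x_0,\infty)$ *returns a point $y\in\mathcal F$ with $\chi(y)\le\epsilon$. For every $j=0,\dots,r$, the number $N_j$ of evaluations at level $j$ satisfies*
$$N_j\le\kappa_{\rm up}\,D_\epsilon\,\min\left[\frac{\lambda_j}{\epsilon^2},\ \frac{\lambda_j^{1/2}M^{1/4}}{\epsilon^{7/4}}\right],\tag{4.16}$$
*where $\kappa_{\rm up}$ is an absolute constant and $D_\epsilon=D+(r+2)\,\epsilon\log_2(68\lambda_0/\epsilon)$.*

**Proof.** A $j$-iteration has radius $t\ge\max[\delta_j,\delta_*]$. If it uses Step 3, it makes at most three evaluations at level $j$. If it uses Step 4, then $t>\Delta_j$, so $2\le T_j\le2\sqrt{t/\delta_j}$, and it makes at most $4T_j+7\le8T_j$ of them. In both cases the number is at most
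$$16\sqrt{\frac t{\delta_j}}\le\frac{16\,t}{\sqrt{\delta_j\max[\delta_j,\delta_*]}}=16\cdot68\;t\,\epsilon\,\Psi(\lambda_j).$$
We sum over the $j$-iterations. Since (4.15) is at most $34D_\epsilon/\epsilon$, we obtain (4.16) with $\kappa_{\rm up}=16\cdot68\cdot34$. □

This theorem calls for some comments.

1. If $\theta_i=1/(r+1)$ and $L_0\ge\dots\ge L_r\ge\epsilon$, then $N_j\le\kappa_{\rm up}(r+1)D_\epsilon\Psi(L_j)$. This is the bound in the abstract. It includes unsuccessful iterations, and its dependence on $r$ is polynomial.
2. If $\theta_r=\frac12$, then $\lambda_r=\max[\epsilon,2L_r]$. The bound $\kappa_{\rm up}D_\epsilon\lambda_r\epsilon^{-2}$ on $N_r$ involves the other levels only through the small term in $D_\epsilon$.
3. The first term in (4.16) needs no second derivatives. By (4.3), the second needs Lipschitz Hessians only on the levels with $\lambda_i>\sqrt{M\epsilon}$. Coarse levels can therefore be accelerated even when $f$ is not twice differentiable.

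To study global convergence, we drive the tolerance to zero. Each time the top-level call returns, we halve $\epsilon$, reset the radii to one and restart from the current top-level point $x$, keeping $\sigma$. Let $x_k$ be the point at the start of the $k$-th top-level iteration, counted through all runs.

**Theorem 4.7** *Assume (4.1), and let the tolerance be driven to zero. Then $\sum_k\chi(x_k)^2<\infty$. In particular, $\lim_{k\to\infty}\chi(x_k)=0$.*

**Proof.** Every run is finite by Lemma 4.5, so the sequence is well defined. We apply the usual conditional-gradient estimate (Lacoste-Julien, 2016) to Step 1. With $\bar L=1+\sum_iL_i$,
$$f(x+\rho z)\le f(x)-\rho\chi(x)+\tfrac12\bar L\rho^2 .$$
The test in Step 1 therefore holds whenever $\sigma\le1/\bar L$. Hence $\sigma\ge1/(2\bar L)$ throughout, and the test fails only finitely often. Since $f(x_k)$ is nonincreasing, the remaining iterations satisfy
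$$\sum_k\chi(x_k)\min\big[1,\chi(x_k)/(2\bar L)\big]\le2D.$$
The minimum can thus equal one only finitely often, and the claim follows. □

We finally examine the sharpness of (4.16). We use the following result.

> **Zhou (2026, main theorem with $p=2$).** There is an absolute constant $c>0$ with the following property. Let $L,M,D>0$ and $\epsilon\le c\min[(DL)^{1/2},(D^2M)^{1/3}]$. For every deterministic method that starts at the origin and queries values and gradients, there are a dimension $m$ and a smooth $F:\mathbb R^m\to\mathbb R$ on which it needs at least $cD\Psi(L)$ queries to reach $\|\nabla F\|_2\le\epsilon$. Here $F(0)-\inf F\le D$, and the gradient and Hessian of $F$ are Lipschitz in the Euclidean norm with constants $L$ and $M$.

Below, a *method* is any deterministic algorithm, defined for all $n$, that starts from $x_0=0$ and accesses the hierarchy through evaluations. It is *one-way* if it stays at level $r$ once it has evaluated there, and if the number of its earlier evaluations is bounded independently of $n$. Mesh refinement with a dimension-independent budget for the coarse levels is of this kind.

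**Proposition 4.8** *There is an absolute constant $\kappa_{\rm low}>0$ such that the following holds for $L,M,D>0$ and $\epsilon\le\kappa_{\rm low}\min[(DL)^{1/2},(D^2M)^{1/3}]$.*

*(a) For every method and every level $j$, there is a hierarchy on which finding a point with $\chi\le\epsilon$ takes at least $\kappa_{\rm low}D\Psi(L)$ evaluations at levels $j$ and above. It has $L_j=L$, $M_j=M$, and all other constants zero.*

*(b) If $r\ge1$, then for every one-way method there is a hierarchy on which this takes at least $\kappa_{\rm low}D\Psi(L)$ evaluations at level $r$. It has $L_0=L$, $M_0=M$, and all other constants zero.*

*In both cases $\mathcal F=\mathbb R^n$ for some $n$, and the initial gap is at most $D$.*

**Proof.** Given integers $m$ and $P$, let $n=2^mP$, and index the variables by $(\omega,p)\in\{-1,1\}^m\times\{1,\dots,P\}$. Let $z\in[-1,1]^P$ have at least $P/2$ entries of modulus one. Define the $m\times n$ matrix $V$ by $V_{k,(\omega,p)}=\omega_kz_p/n$. Its rows are orthogonal and $\|V\|_2\le n^{-1/2}$, so
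$$\|Vx\|_2\le|x|,\qquad|V^Ty|_*\le\|y\|_2 .$$
For $F$ as in Zhou's theorem, $F(V\cdot)$ therefore satisfies (4.1) and (4.2) with constants $L$ and $M$.

By Khintchine's inequality, the mean of $|\langle\omega,y\rangle|$ over $\omega$ is at least $\frac12\|y\|_2$. Hence $\|V^Ty\|_1\ge\frac14\|y\|_2$. For $f=F(V\cdot)$ on $\mathbb R^n$, this gives
$$\|\nabla F(Vx)\|_2\le4\|\nabla f(x)\|_1=4\chi(x).\tag{4.17}$$

For (a), take $P=1$ and $z=1$. Let $f_i=0$ for $i<j$ and $f_i=F(V\cdot)$ for $i\ge j$. Only evaluations at levels $i\ge j$ require a query to $F$.

For (b), let $Q\ge1$ bound the number of evaluations made before level $r$ is used, and take $P=2mQ$. Run the method with all answers equal to zero until it stops or asks for level $r$. The condition that $Vx=0$ at all points queried so far consists of at most $mQ$ homogeneous linear equations in $z$. Choose a vertex $z$ of their solution set within $[-1,1]^P$. It has at least $P-mQ=P/2$ entries of modulus one. Now let
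$$f_r=F(V\cdot),\qquad f_i=F(V\cdot)-F(0)-\langle\nabla F(0),V\cdot\rangle\quad(i<r).$$
The zero answers are correct for this hierarchy, and $\phi_i$ is affine for $i\ge1$. Apart from one query at the origin, only level-$r$ evaluations require a query to $F$.

In both cases $V$ does not depend on $F$. Simulating the method, and finally querying the image of its output under $V$, therefore defines a deterministic first-order method for $F$. It makes at most two queries beyond the evaluations being counted. By (4.17), Zhou's theorem applies with tolerance $4\epsilon$, which reduces $\Psi$ by a factor of at most 16. The restriction on $\epsilon$ gives $D\Psi(L)\ge\kappa_{\rm low}^{-7/4}$, so the two extra queries are absorbed when $\kappa_{\rm low}$ is small enough. □

On the hierarchies of part (b), MRTR$_\infty$ makes only $O(D_\epsilon/\epsilon)$ evaluations at level $r$, whereas one-way methods need order $\epsilon^{-7/4}$ for fixed $L$, $M$ and $D$. Returning to the coarse levels is thus necessary for (4.16).

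Part (a) determines the optimal cost for geometric hierarchies. The result has three regimes, as in multilevel Monte Carlo (Giles, 2008).

**Corollary 4.9** *Let an evaluation at level $i$ cost $2^{\zeta i}$. Consider all problems with initial gap at most $D$, with $L_i=2^{-\beta i}L$ and with $\sum_iM_i\le M$, where $\beta,\zeta>0$ and $\zeta\notin\{\beta/2,\beta\}$. Suppose that*
$$\epsilon\le\min\big[L_r,\ M,\ \kappa_{\rm low}(DL_r)^{1/2},\ \kappa_{\rm low}(D^2M)^{1/3}\big]\quad\text{and}\quad\epsilon\log_2^2(2L/\epsilon)\le D.$$
*Up to factors that depend only on $\beta$ and $\zeta$, the least worst-case cost of any method is $D\max_j2^{\zeta j}\Psi(L_j)$, and* MRTR$_\infty$ *attains it with suitable weights. If $L_r\le\sqrt{M\epsilon}\le L$, this cost is of order*
$$\begin{cases}D\,L^{1/2}M^{1/4}\epsilon^{-7/4}&\text{if }\zeta<\beta/2,\\[2pt] D\,M^{1/2}\epsilon^{-3/2}\big(L/\sqrt{M\epsilon}\big)^{\zeta/\beta}&\text{if }\beta/2<\zeta<\beta,\\[2pt] D\,2^{\zeta r}L_r\,\epsilon^{-2}&\text{if }\zeta>\beta.\end{cases}$$

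**Proof.** The lower bound follows from Proposition 4.8(a), because costs increase with the level.

For the upper bound, let $C_j=2^{\zeta j}\Psi(L_j)$, and let $k$ maximize $C_j$. The ratios $C_{j+1}/C_j$ are nonincreasing. With at most one exception, they equal $2^{\zeta-\beta/2}$ or $2^{\zeta-\beta}$. Hence $C_j\le\eta^{|j-k|-1}C_k$, where $\eta=2^{-\min[|\zeta-\beta/2|,|\zeta-\beta|]}<1$.

Choose $\theta_j=\frac13(1+|j-k|)^{-2}$, so that the weights sum to less than one. The geometric decay of $L_j$ gives $\lambda_j=O((1+|j-k|)^2L_j)$. Since $\Psi(c\lambda)\le c\Psi(\lambda)$ for $c\ge1$, Theorem 4.6 bounds the total cost by
$$O\Big(D_\epsilon\sum_j(1+|j-k|)^2C_j\Big)=O(D_\epsilon C_k).$$
Moreover, $\epsilon\le L_r$ implies $r\le\beta^{-1}\log_2(L/\epsilon)$. Thus $D_\epsilon=D+O(\epsilon\log_2^2(2L/\epsilon))=O(D)$.

In the three listed cases we have, respectively, $k=0$, $L_k$ within a factor $2^\beta$ of $\sqrt{M\epsilon}$, and $k=r$. Substitution gives the formulae. □

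## 5 Conclusion and perspectives

We have described a recursive infinity-norm trust-region method that retains the global convergence of RMTR$_\infty$ and replaces its pooled $O(\epsilon^{-2})$ estimate by a separate bound for each level. Fine levels benefit from their closeness to the level below, and coarse levels with Lipschitz Hessians are accelerated in the same run. Under the conditions of Corollary 4.9, no deterministic first-order method has a smaller order of worst-case evaluation cost.

Three questions remain. We do not know whether the loss caused by the weights $\theta_i$ is necessary in the borderline cases of that corollary. It would be useful to perform the vector operations in the coarse spaces as well, which the fine-level bounds prevent in our construction. Finally, we have not optimized the constants or tested the method numerically.
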